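# The Exact Complexity of Cubic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a quadratic function is unbounded below on a polyhedron can be read off from a linear program with complementarity constraints (LPCC), and the question is NP-complete. This paper settles the complexity of the same question for cubic objectives. For rational data, we prove that three problems are complete for the class $\mathrm{NP}^{\mathrm{PosSLP}}$: deciding unboundedness, comparing the optimal value with a given number, and refuting the copositivity of a cubic form. This class is NP with an oracle for the sign of an integer given by an arithmetic circuit. The upper bound needs no boundedness or nondegeneracy assumption. It shows that every positive answer is certified by a rational feasible point computed by a circuit of polynomial size. The lower bound holds already on the nonnegative orthant and, for the comparison problem, on a box. It rests on an exact simulation of products of unit quaternions by cubic polynomials. Consequently, cubic unboundedness has a polynomial-time LPCC reformulation if and only if PosSLP belongs to NP. We also construct cubic forms all of whose rational directions of unboundedness are exponentially long in the parameter of the construction, and we show that exact minimization of a cubic over a box on which it is strongly convex is PosSLP-hard.

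## 1 Introduction

To resolve an optimization problem globally, one must determine whether it is infeasible, unbounded or solvable, and support the answer by a certificate. Hu, Mitchell and Pang [9] showed how to do this for an arbitrary nonconvex quadratic program (QP). They observed that the Tarski–Seidenberg procedure settles the matter in principle, and they replaced it by something much simpler: an LPCC that has a feasible point with negative objective value exactly when the QP is unbounded. A certificate of unboundedness then consists of a discrete choice followed by linear algebra. The same is true of a certificate that a given objective value can be reached [18]. Both questions are therefore in NP, and they are NP-complete [13].

How far does this replacement of real algebraic geometry extend? For quartic objectives, deciding whether a given value can be reached is complete for $\exists\mathbb R$, the class of the existential theory of the reals [15], because any system of quadratic equations can be written as one sum of squares. The remaining case is the *cubic program*

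$$\text{minimize } f(x)\quad\text{subject to } x\in X\equiv\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $f$ has degree at most three and all data are rational.

Earlier work on (1) points in both directions. Like a QP, a feasible cubic program that is bounded below attains its infimum [3, 10], and local minimizers of an unconstrained cubic can be found by semidefinite programming [1]. Unlike a QP, a cubic program may have only irrational optimal solutions, or only irrational directions of unboundedness [6], and local minimizers of a cubic may need exponentially many digits [1]. Recent papers treat the integer version of (1) [7] and stationary points of linearly constrained cubic-regularized models [11]. To our knowledge, the complexity of (1) had been located only between NP and $\exists\mathbb R$.

We determine it for the following four questions, in which $v$ is a given rational number.

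- **(U)** Is $f$ unbounded below on $X$?
- **(T$_\le$)** Is $f(x)\le v$ for some $x\in X$?
- **(T$_<$)** Is $f(x)<v$ for some $x\in X$?
- **(C)** Does a given cubic form take a negative value on $\mathbb R^n_+$, that is, does it fail to be copositive?

Our main result, Theorem 9, states that all four are complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. Here PosSLP is the problem, introduced in [2], of deciding whether an integer described by an arithmetic circuit is positive. Thus a discrete choice followed by polynomially many exact rational operations still suffices in degree three. Conversely, every computation of this kind can be encoded in a cubic program.

Several ingredients have precedents. Newton's method was used to obtain exponentially many digits from a short circuit in [17, 2]. Our bound on third derivatives resembles self-concordance [14], and treating variables in order of scale recalls the layered steps of [19]. The use of commutators to multiply numbers goes back to Ben-Or and Cleve [5], and their use to produce very small rotations is the basis of the Solovay–Kitaev algorithm [8]. PosSLP-hardness is known for semidefinite programming [16], where nonlinear constraints are available. The new steps here are a Newton scheme that converges from a short guess however ill-conditioned the Hessian is, and an exact simulation of arithmetic by a single cubic under linear constraints.

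Section 2 collects known facts and the two observations behind the proofs. Section 3 constructs the certificates. Section 4 simulates integer arithmetic by unit quaternions, and Section 5 converts this simulation into a cubic program. Section 6 draws consequences, and Section 7 concludes.

## 2 Preliminary Discussion

We write $L$ for the binary encoding length of an instance, $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the $\ell_1$-norm. A *circuit* is a sequence of operations $+,-,\times,\div$, each applied to the constant 1 or to earlier results. Its *size* is the number of operations. For example, $N$ squarings of 2 give $2^{2^N}$. PosSLP asks whether a given division-free circuit computes a positive integer. The class $\mathrm{NP}^{\mathrm{PosSLP}}$ consists of the languages accepted in nondeterministic polynomial time with an oracle for PosSLP. Hardness and completeness always refer to polynomial-time many-one reductions.

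The next proposition lists the known facts needed for the main theorem.

**Proposition 1.**

(a) [3, 10] A polynomial of degree at most three that is bounded below on a nonempty polyhedron attains its infimum there.

(b) [4] There is a polynomial $\pi$ with the following property. Let $\Sigma(x,t)$ be a system of rational polynomial equations and inequalities of degree at most three and of encoding length $L$, where $t$ is a scalar variable. Then every nonzero boundary point of $\{t:\Sigma(x,t)\text{ holds for some real }x\}$ has absolute value between $2^{-2^{\pi(L)}}$ and $2^{2^{\pi(L)}}$.

(c) [2] With an oracle for PosSLP, one can check in polynomial time that a circuit never divides by zero, and determine the sign of the number that it computes. □

Part (b) follows from quantifier elimination [4, Theorem 14.16], which describes the set by integer polynomials whose degrees and coefficient lengths are at most $2^{L^{O(1)}}$, together with Cauchy's bound on their roots. Part (c) follows by carrying numerators and denominators separately. When a number $2^{2^N}$ or its reciprocal occurs in a system, we encode it by $O(N)$ additional variables and quadratic equations.

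### 2.1 Some insights

Both halves of the main theorem start from an elementary observation. The first says that, near a minimizer, the cubic terms are controlled by the Hessian. The second says that a certain squared residual of degree four can be corrected to degree three.

We identify the quaternions with $\mathbb R^4$, with basis $1,\mathbf i,\mathbf j,\mathbf k$, conjugation $a\mapsto\bar a$, and Euclidean inner product $\langle\cdot,\cdot\rangle$. Recall that $|ab|=|a||b|$.

**Proposition 2.**

(a) Let $g(h)=\frac12H(h,h)+\frac16T(h,h,h)$ on $\mathbb R^r$, where $H$ and $T$ are symmetric multilinear forms and $H$ is positive definite. Put $\|h\|\equiv H(h,h)^{1/2}$. If $g(h)\ge0$ whenever $|h|\le1$, then for all vectors $h,a,b,c$,

$$|T(h,h,h)|\le3\|h\|^2|h|,\tag{2}$$

$$|T(a,b,c)|\le\tfrac32\big(|a|\,\|b\|\,\|c\|+\|a\|\,|b|\,\|c\|+\|a\|\,\|b\|\,|c|\big).\tag{3}$$

(b) For quaternions $a,b,z$,

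$$|z-ab|^2-(1-|a|^2)(1-|b|^2)=|z|^2+|a|^2+|b|^2-2\langle z,ab\rangle-1.\tag{4}$$

In particular, the left side is a polynomial of degree three.

**Proof.** For $|h|=1$, the inequalities $g(\pm h)\ge0$ give (2). The general case follows by homogeneity.

To prove (3), scale so that $\|a\|=\|b\|=\|c\|=1$. Let $w=s_1a+s_2b+s_3c$, where the $s_i$ are independent uniform random signs. Then $\mathbb E\|w\|^2=3$ and $\mathbb E[s_1s_2s_3T(w,w,w)]=6T(a,b,c)$. By (2), $6|T(a,b,c)|\le9(|a|+|b|+|c|)$.

In (4), the two terms $|a|^2|b|^2$ cancel. □

Part (a) does not make $g$ convex on a ball of fixed radius. The function $y^2+\varepsilon yz^2+\varepsilon^2z^2$ is nonnegative on the unit disc, but its Hessian is indefinite when $y<-\varepsilon<0$. In our setting $\varepsilon$ can be doubly exponentially small, so we cannot simply guess a point in the region of convexity. The remedy is to minimize over $y$ first and to release $z$ afterwards.

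In part (b), the correction term vanishes to second order when $a$ and $b$ are unit quaternions. This is why we shall compute in that group.

## 3 The Certificates

We begin with the Newton scheme. A *Newton step in the first $j$ coordinates* is a full Newton step for the stationarity equations of $g$ in those coordinates, with the other coordinates held fixed.

**Lemma 3.** Let $g$ satisfy the assumptions of Proposition 2(a), and let the eigenvalues of $H$ lie in $[\Lambda^{-2},\Lambda^2]$. Put $\delta\equiv1/(40(1+r2^r))$, and let $k$ satisfy $2^{2^k}\ge\Lambda^2/\delta$. The coordinates can be ordered so that the following holds. Start at any $h^0$ with $|h^0|_1\le\delta$, and for $j=1,\dots,r$ take $k$ Newton steps in the first $j$ coordinates. Then every Newton matrix is positive definite, and the final point satisfies $|h|\le1$ and $g(h)<\Lambda^{-2}$.

**Proof.** *The order.* Choose the coordinate vectors $e_1,\dots,e_r$ greedily. With $V_j\equiv\operatorname{span}(e_1,\dots,e_j)$, let $e_j$ be a remaining coordinate vector at the largest $\|\cdot\|$-distance from $V_{j-1}$, and call this distance $d_j$. Then

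$$\Lambda\ge d_1\ge\dots\ge d_r\ge d_{r+1}\equiv1/\Lambda.$$

Gram–Schmidt orthogonalization gives $H=U^TD^2U$, where $D=\operatorname{diag}(d_1,\dots,d_r)$ and $U$ is unit upper triangular. By the greedy choice, the entries of $U$ have absolute value at most 1. Back substitution shows that the absolute row and column sums of $U^{-1}$ are at most $2^{r-1}$, which therefore also bounds its spectral norm. Hence

$$|w|\le\rho_j\|w\|\quad\text{for all }w\in V_j,\qquad\text{where }\rho_j\equiv2^r/d_j.\tag{5}$$

Let $p_j$ be the point of $h^0+V_j$ of least $\|\cdot\|$-norm. Thus $p_0=h^0$, $p_r=0$, and $H(p_j,w)=0$ for $w\in V_j$. Every coordinate vector is within distance $d_{j+1}$ of $V_j$, so

$$\|p_j\|\le\delta d_{j+1}.\tag{6}$$

Moreover, $p_j-p_{j-1}\in V_j$ and $\|p_j-p_{j-1}\|\le\|p_{j-1}\|\le\delta d_j$. By (5), $|p_j-p_{j-1}|\le2^r\delta$. With $\eta\equiv1/40$, it follows that

$$|p_j|\le\eta\quad\text{and}\quad\rho_j\|p_j\|\le\eta\qquad(1\le j\le r).\tag{7}$$

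*One stage.* We prove by induction that $\|h\|\le2\delta d_{j+1}$ after stage $j$. For $j=0$ this follows from (6).

During stage $j$, write $p=p_j$, $\rho=\rho_j$, and $h=p+e$ with $e\in V_j$. At the start of the stage, $\|e\|\le\|h\|\le2\delta d_j$, and so

$$\rho\|e\|\le2\eta.\tag{8}$$

Whenever (8) holds, (5) and (7) give $|h|\le3\eta$ and $\rho\|h\|\le3\eta$. For $w\in V_j$, inequality (3) then yields

$$
\begin{aligned}
|T(h,w,w)|&\le\tfrac32(|h|+2\rho\|h\|)\|w\|^2\le\tfrac12\|w\|^2,\\
|T(e,e,w)|&\le\tfrac92\rho\|e\|^2\|w\|,\\
|T(p,p,w)|&\le\tfrac32(2|p|+\rho\|p\|)\|p\|\|w\|\le\tfrac18\|p\|\|w\|.
\end{aligned}
$$

The first line shows that the Newton matrix $H+T(h,\cdot,\cdot)$ is at least $\frac12H$ on $V_j$. Write the next iterate as $p+e^+$. Since $H(p,w)=0$, the Newton equations reduce to

$$H(e^+,w)+T(h,e^+,w)=\tfrac12T(e,e,w)-\tfrac12T(p,p,w)\qquad(w\in V_j).$$

Taking $w=e^+$, we obtain

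$$\|e^+\|\le5\rho\|e\|^2+\tfrac18\|p\|.$$

Put $\gamma\equiv5\rho\|e\|$ and $\beta\equiv\frac58\rho\|p\|\le\frac1{64}$. Then $\gamma^+\le\gamma^2+\beta$. Condition (8) says that $\gamma\le\frac14$, so it is preserved.

Since $\gamma^+\le2\max\{\gamma^2,\beta\}$, induction shows that $\gamma\le\max\{2\beta,\frac12 2^{-2^k}\}$ after $k$ steps. By (6) and the choice of $k$,

$$\|e\|\le\max\{\tfrac14\|p\|,\ 2^{-2^k}d_j\}\le\delta d_{j+1}.$$

Together with (6), this completes the induction on $j$.

*The final point.* It satisfies $|h|\le3\eta\le1$. By (2), $g(h)\le\|h\|^2\le4\delta^2\Lambda^{-2}$. □

The accuracy $\delta$ required of the starting point depends only on the dimension. The conditioning of $H$ affects only the number of steps, and does so through a double logarithm. This leads to the first main result.

**Theorem 4.** Let $R=2^{2^N}$ for a positive integer $N$, and suppose that $X_R\equiv X\cap[-R,R]^n$ is nonempty. There is a circuit of size polynomial in $L+N$ that computes a point $z\in X_R$ with

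$$f(z)<\min_{x\in X_R}f(x)+1/R.$$

**Proof.** Among the minimizers of $f$ on $X_R$, choose $x^*$ with the largest number of active constraints. Let $\mathcal A$ be the affine space on which these constraints hold as equations, let $V$ be its direction space, and put $r=\dim V$. If $r=0$, then $x^*$ is computed by Gaussian elimination. Assume that $r\ge1$.

The point $x^*$ is a local minimizer of $f$ on $\mathcal A$, and its Hessian is positive definite on $V$. Indeed, along a direction of zero curvature, $f-f(x^*)$ is a multiple of the cube of the step length. By local minimality it is identically zero. Moving in that direction would activate another constraint, contrary to the choice of $x^*$. This is the cubic version of the argument behind the second-order cuts of [9].

*Coordinates.* Let $s_i(x)$ denote the slacks of the constraints that are inactive at $x^*$. Since $X_R$ is bounded, the linear parts of the functions $s_i(x)/s_i(x^*)$ span the dual space of $V$. Choose $r$ of them whose determinant has the largest absolute value, and number them $1,\dots,r$. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$.

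The slacks $\sigma=(s_1,\dots,s_r)$ are coordinates on $\mathcal A$. We have $x=x_0+W\sigma$, where $W$ has polynomial encoding length and $x_0$ is computed by a circuit of polynomial size. Let $\sigma^*$ correspond to $x^*$, and set

$$h_j\equiv\sqrt r\,(\sigma_j/\sigma_j^*-1),\qquad g(h)\equiv f(x)-f(x^*).$$

If $|h|\le1$, then $s_i(x)/s_i(x^*)\ge1-|h|_1/\sqrt r\ge0$ for every inactive constraint. Hence $x\in X_R$ and $g(h)\ge0$. Thus $g$ satisfies the assumptions of Proposition 2(a).

*Magnitudes.* Put $\tilde f(\sigma)\equiv f(x_0+W\sigma)$, and consider the system

$$\nabla\tilde f(\sigma)=0,\qquad\nabla^2\tilde f(\sigma)\,Y=I$$

in the variables $\sigma$ and $Y$. The vectors $\sigma$ that occur in its solutions form a semialgebraic set of isolated points. This set is therefore finite, and it contains $\sigma^*$.

Append either the equation $t=\sigma_j$, or the equations $\nabla^2\tilde f(\sigma)w=tw$ and $w^Tw=1$. In either case only finitely many values of $t$ are possible, so each of them is a boundary point to which Proposition 1(b) applies. This bounds the numbers $\sigma_j^*$, the eigenvalues of $\nabla^2\tilde f(\sigma^*)$, and their reciprocals. Consequently, there is $\Lambda=2^{2^{N'}}\ge R$, with $N'$ polynomial in $L+N$, such that every $\sigma_j^*$ lies in $[\Lambda^{-1},\Lambda]$ and the eigenvalues of $\nabla^2g(0)$ lie in $[\Lambda^{-2},\Lambda^2]$.

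*The circuit.* Approximate each $\sigma_j^*$ with relative error at most $\delta r^{-3/2}$ by a number $\mu2^\nu$, where the integers $\mu$ and $\nu$ have polynomially many bits. Repeated squaring computes such a number by a circuit of polynomial size. The resulting point has $|h^0|_1\le\delta$.

Now apply Lemma 3, with $k$ polynomial in $L+N$. Newton steps in a set of coordinates are unaffected by translating and rescaling the individual coordinates. They can therefore be performed on $\tilde f$ in the variables $\sigma$, without knowledge of $\sigma^*$. Each step solves a positive definite linear system, which takes polynomially many rational operations and no pivoting. The final point is feasible and has error less than $\Lambda^{-2}\le1/R$. □

The truncation can now be removed.

**Corollary 5.** Problems (U), (T$_\le$), (T$_<$) and (C) belong to $\mathrm{NP}^{\mathrm{PosSLP}}$.

**Proof.** Problem (C) is a special case of (T$_<$). For the others, let $f^*\equiv\inf_Xf$. Apply Proposition 1(b) to the systems $\{x\in X,\ f(x)\le t\}$ and $\{x\in X,\ f(x)-v\le t\}$. This gives $R_0=2^{2^{N_0}}$, with $N_0$ a fixed polynomial in $L$, such that a finite $f^*$ satisfies $|f^*|\le R_0$, and satisfies either $f^*=v$ or $|f^*-v|\ge1/R_0$. Define two levels as follows.

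| Problem | $w_0$ | $w_1$ |
|---|---|---|
| (U) | $-2R_0$ | $-R_0$ |
| (T$_<$) | $v-1/(2R_0)$ | $v$ |
| (T$_\le$) | $v$ | $v+1/R_0$ |

In each case, a positive answer implies that $f(x)\le w_0$ for some $x\in X$. Conversely, a point $z\in X$ with $f(z)<w_1$ implies a positive answer. For (T$_\le$), this last implication uses Proposition 1(a).

Suppose that the answer is positive. Apply Proposition 1(b) to the system $\{x\in X,\ f(x)\le w_0,\ -t\le x_i\le t\text{ for all }i\}$. It shows that $\min_{X_R}f\le w_0$ for some $R=2^{2^N}\ge2R_0$ with $N$ polynomial in $L$. Theorem 4 then supplies a circuit of polynomial size for a point $z\in X$ with $f(z)<w_0+1/R\le w_1$.

A nondeterministic machine guesses a circuit and checks $Az\le b$ and $f(z)<w_1$ by Proposition 1(c). □

## 4 Arithmetic with Unit Quaternions

We turn to the lower bound. The first step is a routine normal form for oracle computations.

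**Lemma 6.** Fix a language in $\mathrm{NP}^{\mathrm{PosSLP}}$. From an input word one can construct in polynomial time a division-free circuit with inputs $\zeta\in\{0,1\}^s$ and outputs $C_0(\zeta),\dots,C_q(\zeta)$, all of them odd integers, such that the word is in the language if and only if some $\zeta$ makes all outputs positive.

**Proof.** By padding, we may assume that the number $q$ of oracle queries and their sizes are fixed in advance. Let $\zeta$ encode the nondeterministic choices, the queries, and the claimed answers $a_1,\dots,a_q\in\{0,1\}$.

A Boolean circuit of polynomial size checks that the encoding is valid and that, given these answers, the machine asks these queries and accepts. Replacing AND and NOT by $xy$ and $1-x$ gives an arithmetic circuit $P(\zeta)\in\{0,1\}$.

Encode each gate of a query by one selector bit for every possible operation and pair of operands. Its value is the sum of the possible results multiplied by their selector bits. Thus the value $U_i(\zeta)$ of query $i$ also has a circuit of polynomial size. Take $C_0=2P-1$ and $C_i=(2a_i-1)(2U_i-1)$. □

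A *quaternion program* is a sequence $y_1,\dots,y_\ell$ in which each term is of one of three kinds:

- a given rational unit quaternion;
- a free choice between two given rational unit quaternions;
- a product $y_j'y_l'$ of two earlier terms, where a prime indicates that the term may be conjugated, as specified by the program.

Fixing all free choices determines a *run* $\hat y$, whose terms are unit quaternions. Let $\iota(a)$ denote the coefficient of $\mathbf i$ in $a$.

**Proposition 7.** From a circuit as in Lemma 6 one can construct in polynomial time a quaternion program, with runs indexed by $\zeta\in\{0,1\}^s$, and indices $o_0,\dots,o_q<\ell$, such that in every run

$$\operatorname{sign}\iota(\hat y_{o_i})=\operatorname{sign}C_i(\zeta)\quad\text{and}\quad|\iota(\hat y_{o_i})|>\iota(\hat y_\ell)>0\qquad(0\le i\le q).\tag{9}$$

If the circuit has $t$ operations, then also $|\iota(\hat y_{o_i})|\le\frac12 2^{-2^t}$.

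**Proof.** Put $\omega=(1+\mathbf i+\mathbf j+\mathbf k)/2$. The isometric automorphism $S(a)=\omega a\bar\omega$ permutes $\mathbf i,\mathbf j,\mathbf k$ cyclically. For unit quaternions $a,b$ and arbitrary quaternions $p,p'$, define

$$a\star b\equiv S(a)\,S^2(b)\,\overline{S(a)}\;\overline{S^2(b)},\qquad B(p,p')\equiv S(p)S^2(p')-S^2(p')S(p).$$

A quaternion program computes $a\star b$ with a bounded number of terms. The map $B$ is bilinear, ignores the real parts of its arguments, and takes purely imaginary values. Moreover, $|B(p,p')|\le2|p||p'|$ and $B(\mathbf i,\mathbf i)=2\mathbf i$.

Unit quaternions satisfy $ab\bar a\bar b-1=(ab-ba)\bar a\bar b$ and $|\bar a\bar b-1|\le|a-1|+|b-1|$. Hence, for $a=1+p$ and $b=1+p'$,

$$|a\star b-1|\le2|p||p'|,\qquad|a\star b-1-B(p,p')|\le2|p||p'|(|p|+|p'|).\tag{10}$$

*A sequence of small rotations.* Put $n_0=2t+3$, $n_1=n_0+t+1$ and $\alpha=25^{-n_1-1}$. Define

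$$u_0=\frac{1-\alpha^2+2\alpha\mathbf i}{1+\alpha^2},\qquad u_{n+1}=u_n\star u_n,\qqu\ \eta_0=\frac{2\alpha}{1+\alpha^2},\qquad\eta_{n+1}=2\eta_n^2.$$

Let $v_n$ be the imaginary part of $u_n$, and put $\delta_n=25^n\eta_0$. For $n\le n_1$ we have $\eta_n\le\delta_n\le\frac1{10}$ and $2\eta_n\le2^{-2^n}$. We claim that

$$\operatorname{Re}u_n\ge0\quad\text{and}\quad|v_n-\eta_n\mathbf i|\le\delta_n\eta_n\qquad(n\le n_1).\tag{11}$$

This is clear for $n=0$. Suppose that it holds for some $n<n_1$. Then $|u_n-1-v_n|\le|v_n|^2$, so $|u_n-1|\le2|v_n|$. By (10), $|u_{n+1}-1|\le8|v_n|^2\le1$, and

$$|v_{n+1}-B(v_n,v_n)|\le32|v_n|^3.\tag{12}$$

Therefore $\operatorname{Re}u_{n+1}\ge0$, and

$$|v_{n+1}-\eta_{n+1}\mathbf i|\le(3\delta_n+22\eta_n)\eta_{n+1}\le\delta_{n+1}\eta_{n+1}.$$

This proves (11). In particular, $0.9\eta_n\le\iota(v_n)\le|v_n|\le1.1\eta_n$, and $|v_{n+1}|\ge|v_n|^2$ for $n<n_1$.

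*Representing integers.* Put $\epsilon=2^{-2^{n_0}}$, so that $|v_n|\le\epsilon$ for $n_0\le n\le n_1$. For $K\ge1$, say that a unit quaternion $a$ *represents the integer $g$ at level $n$ with bound $K$* if

$$|g|\le K\quad\text{and}\quad|a-1-gv_n|\le K\epsilon|v_n|.$$

The quaternions $1$ and $u_n$ represent 0 and 1 with bound 1. If $a$ represents $g$, then $\bar a$ represents $-g$ with the same bound.

Suppose that $a=1+p$ and $b=1+p'$ represent $g$ and $g'$ at level $n<n_1$ with bound $K\le1/\epsilon$. Then $|p|,|p'|\le2K|v_n|$. Since $ab-1=p+p'+pp'$, the product $ab$ represents $g+g'$ at level $n$ with bound $6K^2$.

Next, (10), bilinearity and (12) give, respectively,

$$
\begin{aligned}
|a\star b-1-B(p,p')|&\le32K^3\epsilon|v_n|^2,\\
|B(p,p')-gg'B(v_n,v_n)|&\le6K^2\epsilon|v_n|^2,\\
|gg'B(v_n,v_n)-gg'v_{n+1}|&\le32K^2\epsilon|v_n|^2.
\end{aligned}
$$

Thus $a\star b$ represents $gg'$ at level $n+1$ with bound $70K^3$. In particular, $a\star u_n$ moves a representation of $g$ up by one level.

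*The program.* For each input bit, choose $a\in\{1,u_0\}$, and replace $a$ by $a\star u_n$ for $n=0,\dots,n_0-1$. The result is exactly $1$ or $u_{n_0}$, and so represents the bit at level $n_0$.

Process the $t$ operations in order, keeping all computed integers at a common level. An addition or subtraction uses one product. A multiplication uses $\star$, and all earlier integers are moved up by one level at the same time. The program has polynomial length, and its constants have polynomial encoding length.

Each operation replaces the common bound $K$ by at most $70K^3$, and $9\cdot70K^3\le(9K)^3$. Hence $9K\le9^{3^t}$ throughout. By the choice of $n_0$, this implies $K\epsilon\le\frac1{10}$.

Let $n<n_1$ be the final level, and let $y_{o_i}$ represent $C_i(\zeta)$. Append a copy of $u_{n+1}$ as the last term $y_\ell$. Then

$$|\iota(\hat y_{o_i})-C_i(\zeta)\iota(v_n)|\le0.11\eta_n.$$

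Since $|C_i(\zeta)|\ge1$, the signs agree and $|\iota(\hat y_{o_i})|\ge\eta_n/2$. On the other hand, $0<\iota(\hat y_\ell)\le2.2\eta_n^2<\eta_n/2$. This proves (9). Finally,

$$|\iota(\hat y_{o_i})|\le2K\epsilon\le\tfrac29\,9^{3^t}2^{-8\cdot4^t}\le\tfrac12 2^{-2^t}.\qquad\square$$

## 5 The Equivalent Cubic Program

Identity (4) turns each product in a quaternion program into a cubic penalty. An individual penalty can be negative, but its negative part is paid for by the penalties of earlier terms.

**Proposition 8.** From a circuit as in Lemma 6 one can construct in polynomial time a rational polynomial $f$ of degree at most three, in $n$ variables, with the following properties.

(a) If some $\zeta$ makes all outputs positive, then $f$ is negative at some point of $[0,2]^n$.

(b) Otherwise, $f$ is positive throughout the simplex $\Delta\equiv\{\xi\ge0:\sum_i\xi_i\le2n\}$, which contains $[0,2]^n$.

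**Proof.** Take the program of Proposition 7. The variables are the real coordinates of $y_1,\dots,y_\ell$, together with two scalars $\beta_k,\beta_k'$ for each free choice. To form $\xi$, add 1 to every quaternion coordinate except the output coordinates $\iota(y_{o_i})$, and leave the scalars unchanged. On $\Delta$ we then have

$$\beta_k,\beta_k'\ge0,\qquad\iota(y_{o_i})\ge0,\qquad|y_k|\le M\equiv2n+2.$$

According as term $k$ is a constant $c$, a choice between $c$ and $c'$, or a product $y_j'y_l'$, define

$$
G_k\equiv\begin{cases}
|y_k-c|^2,\\
|y_k-\beta_kc-\beta_k'c'|^2+(\beta_k+\beta_k'-1)^2+\beta_k\beta_k',\\
|y_k-y_j'y_l'|^2-(1-|y_j|^2)(1-|y_l|^2).
\end{cases}
$$

By (4), every $G_k$ has degree at most three. Put

$$\theta\equiv\frac1{200M^2},\qquad\kappa\equiv\frac{\theta^\ell}{16},\qquad G\equiv\sum_{k=1}^\ell\theta^kG_k,\qquad f\equiv G-\kappa\,\iota(y_\ell)^2.$$

At a run, with each $(\beta_k,\beta_k')$ equal to $(1,0)$ or $(0,1)$ as appropriate, every $G_k$ vanishes. Hence $f<0$ there. If all outputs of the run are positive, then the corresponding $\xi$ lies in $[0,2]^n$. This proves (a).

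Now take any point of $\Delta$. Let $\hat y$ be the run that chooses $c$ when $\beta_k\ge\beta_k'$, and $c'$ otherwise. Put $\varepsilon_k\equiv|y_k-\hat y_k|$. We claim that

$$G_k\ge\tfrac16\varepsilon_k^2-8M^2\sum_{j<k}\varepsilon_j^2.\tag{13}$$

For a constant this is clear. For a choice with, say, $\beta_k\ge\beta_k'$, we have

$$\varepsilon_k\le|y_k-\beta_kc-\beta_k'c'|+|\beta_k+\beta_k'-1|+2\beta_k'.$$

Since $(\beta_k')^2\le\beta_k\beta_k'$, the Cauchy–Schwarz inequality gives $\varepsilon_k^2\le6G_k$.

For a product, let $\bar\varepsilon=\max\{\varepsilon_j,\varepsilon_l\}$. Then $|y_j'y_l'-\hat y_k|\le2M\bar\varepsilon$, and therefore

$$|y_k-y_j'y_l'|^2\ge\tfrac12\varepsilon_k^2-4M^2\bar\varepsilon^2.$$

Because $\hat y_j$ and $\hat y_l$ have norm 1, both $1-|y_j|^2$ and $1-|y_l|^2$ have absolute value at most $2M\bar\varepsilon$. This proves (13).

Summing (13) with the weights $\theta^k$, we obtain

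$$G\ge\Big(\frac16-\frac{8M^2\theta}{1-\theta}\Big)\sum_k\theta^k\varepsilon_k^2\ge2\kappa\sum_k\varepsilon_k^2.\tag{14}$$

Since $\iota(y_\ell)^2\le2\iota(\hat y_\ell)^2+2\varepsilon_\ell^2$, it follows that

$$f\ge2\kappa\Big(\sum_{k<\ell}\varepsilon_k^2-\iota(\hat y_\ell)^2\Big).\tag{15}$$

In case (b), some output of the run is negative. By (9), $\iota(\hat y_{o_i})<-\iota(\hat y_\ell)$ for that output, whereas $\iota(y_{o_i})\ge0$. Thus $\varepsilon_{o_i}>\iota(\hat y_\ell)$, and (15) gives $f>0$. □

We can now state the main result.

**Theorem 9.** For rational data, each of (U), (T$_\le$), (T$_<$) and (C) is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. Problem (U) remains complete for cubic forms on the nonnegative orthant. Problems (T$_\le$) and (T$_<$) remain complete with $v=0$, both on the unit box and on a simplex.

**Proof.** Membership is Corollary 5. Lemma 6 and Proposition 8 give the hardness of the two threshold problems on $\Delta$ and, after scaling, on the unit box.

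For (U) and (C), add a variable $\xi_0$ and set

$$\tau\equiv\frac{\xi_0+\xi_1+\dots+\xi_n}{2n},\qquad F(\xi_0,\xi)\equiv\tau^3f(\xi/\tau).\tag{16}$$

This is a cubic form that can be computed in polynomial time. As $(\xi_0,\xi)$ ranges over the nonzero points of $\mathbb R^{n+1}_+$, the point $\xi/\tau$ ranges over $\Delta$.

In case (a) of Proposition 8, $F$ takes a negative value on the orthant, and so is unbounded below there. In case (b), $F$ is strictly copositive, and so has minimum zero. □

## 6 Consequences

### 6.1 Complementarity reformulations

Theorem 9 identifies exactly what is needed to carry the approach of [9] over to cubics.

**Corollary 10.** The following statements are equivalent.

(a) Some polynomial-time algorithm converts every rational cubic program into a rational LPCC that has a feasible point with negative objective value if and only if the cubic program is unbounded.

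(b) One, and hence each, of (U), (T$_\le$), (T$_<$) and (C) belongs to NP.

(c) PosSLP belongs to NP.

**Proof.** The question about LPCCs in (a) is in NP, since one can guess a complementary piece and solve a linear program. It is NP-hard, since it includes 0–1 feasibility. By Theorem 9, both (a) and (b) are therefore equivalent to $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$, and this equality implies (c).

Conversely, an integer $g$ is nonpositive exactly when $1-g$ is positive. Under (c), both possible oracle answers thus have NP certificates, so the oracle can be removed. □

In the other direction, if any of the four problems is $\exists\mathbb R$-hard, then $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PosSLP}}$. Unless this inclusion holds, the threshold problem for quartic programs does not reduce in polynomial time to the one for cubic programs.

### 6.2 The length of unbounded rays

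The next statement is unconditional. It shows that the circuits of Section 3 cannot be replaced by points or rays written in binary, even when rational ones exist.

**Corollary 11.** For every positive integer $t$ there is a cubic form $F$, of encoding length polynomial in $t$, with the following properties. It is negative at some nonnegative integer vector. Every nonzero nonnegative integer vector $d$ with $F(d)\le0$ satisfies $|d|_1>2^{2^t}$. In particular, this bound holds for the integer direction of any feasible ray on which $F$ is unbounded below.

**Proof.** Use the circuit with no inputs that multiplies 1 by itself $t$ times, and let $F$ be given by (16). By Proposition 8(a), $F$ is negative at a nonnegative rational vector, and hence at a nonnegative integer vector.

If $f\le0$ at a point of $\Delta$, then (15) and (9) give $\varepsilon_{o_0}<\iota(\hat y_{o_0})$. Consequently,

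$$0<\iota(y_{o_0})<2\iota(\hat y_{o_0})\le2^{-2^t}.$$

At the point of $\Delta$ corresponding to $d$, this coordinate equals $2n\,d_i/|d|_1$ for some integer entry $d_i$. Hence $|d|_1>2^{2^t}$. Finally, if $F(d)>0$, then $F$ tends to $+\infty$ along every ray with direction $d$. □

### 6.3 Convex cubic programs

Convex QPs can be solved exactly in polynomial time [12]. For cubics, the arithmetic difficulty persists under convexity.

**Corollary 12.** Problems (T$_\le$) and (T$_<$) are PosSLP-hard even when $X$ is a box on which $f$ is strongly convex.

**Proof.** Given a division-free circuit for an integer $g$, apply Propositions 7 and 8 to the single output $2g-1$. There are no free choices, so there is a single run $\hat y$. We work in the unshifted variables $y$.

In this case (14) and (15) require only that $|y_k|\le M$ for all $k$. Since $G(\hat y)=0$, inequality (14) gives $\nabla^2G(\hat y)\succeq4\kappa I$. Hence $\nabla^2f(\hat y)\succeq2\kappa I$.

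The Hessian is an affine function whose coefficients have polynomial length. We can therefore compute a rational $\rho\in(0,\frac14]$ of polynomial length such that $\nabla^2f\succeq\kappa I$ within $\ell_\infty$-distance $2\rho$ of $\hat y$.

Small rounding errors grow by at most a constant factor in each product of unit quaternions. A point $\tilde y$ within $\ell_\infty$-distance $\rho$ of $\hat y$ can thus be computed in polynomial time. Let $X$ be the intersection of the box of half-width $\rho$ about $\tilde y$ with the half-space $\iota(y_{o_0})\ge0$. Then $X$ is a box on which $f$ is strongly convex, and $|y_k|\le2\le M$ on $X$.

If $g>0$, then $\hat y\in X$ and $f(\hat y)<0$. If $g\le0$, then (15) shows that $f>0$ on $X$. Should $X$ be empty, then $g\le0$, and we output a fixed instance with a negative answer. □

## 7 Concluding Remarks

For rational cubic programs under linear constraints, we have established the following.

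- Unboundedness, and the possibility of reaching a given objective value, have certificates computed by circuits of polynomial size. No boundedness or nondegeneracy assumption is needed (Theorem 4 and Corollary 5).
- These questions, and the failure of cubic copositivity, are complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ (Theorem 9).
- A polynomial-time LPCC test for unboundedness exists exactly when PosSLP is in NP (Corollary 10).
- Rational rays can need exponentially many digits, and strongly convex instances are already PosSLP-hard (Corollaries 11 and 12).

These results do not separate $\mathrm{NP}^{\mathrm{PosSLP}}$ from NP or from $\exists\mathbb R$. Nor does Theorem 4 give a way to find the optimal face and the leading digits of the optimal slacks. It shows that, once these and an ordering of the coordinates are known, Newton's method does the rest. Organizing the search for these data by branching and cuts, as [9] does for quadratic programs, remains to be done.

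## References

[1] A.A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics* 397 (2022) 108119.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P.B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing* 38 (2009) 1987–2006.

[3] V.G. Andronov, E.G. Belousov, and V.M. Shironin. On solvability of the problem of polynomial programming (in Russian). *Izvestiya Akademii Nauk SSSR, Tekhnicheskaya Kibernetika* 4 (1982) 194–197.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer (Berlin 2006).

[5] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21 (1992) 54–58.

[6] D. Bienstock, A. Del Pia, and R. Hildebrand. Complexity, exactness, and rationality in polynomial optimization. *Mathematical Programming* 197 (2023) 661–692.

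[7] Cubic integer programming: unboundedness and the size of optimal solutions. Preprint, arXiv:2612.15838 (2026).

[8] C.M. Dawson and M.A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Information and Computation* 6 (2006) 81–95.

[9] J. Hu, J.E. Mitchell, and J.S. Pang. An LPCC approach to nonconvex quadratic programs. Manuscript of May 29, 2008; published in *Mathematical Programming* 133 (2012) 243–277.

[10] D. Klatte. On a Frank–Wolfe type theorem in cubic optimization. *Optimization* 68 (2019) 539–547.

[11] A. Kontogiannis, A. Pagourtzis, and I. Panageas. The computational landscape of constrained cubic regularization and quadratic programming. Preprint, arXiv:2612.28880 (2026).

[12] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20 (1980) 223–228.

[13] K.G. Murty and S.N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming* 39 (1987) 117–129.

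[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (Philadelphia 1994).

[15] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems* 60 (2017) 172–193.

[16] S.P. Tarasov and M.N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics* 156 (2008) 2070–2078.

[17] P. Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. *Journal of Complexity* 8 (1992) 393–397.

[18] S.A. Vavasis. Quadratic programming is in NP. *Information Processing Letters* 36 (1990) 73–77.

[19] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74 (1996) 79–120.
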